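\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{A Second-Moment Proof for Differentially Private Sparse Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Wang and Xu that DP-Thresholding estimates an $s$-sparse $p\times p$ covariance matrix from $n$ samples with mean squared spectral error $O(\frac{s^2\log p\log(1/\delta)}{n\epsilon^2})$. The proof consists of one deterministic scalar inequality, the variance of a sample mean, and one Gaussian integral. It needs no concentration inequality for the data, no union bound and no exceptional event. It applies to the original estimator with its original threshold, gives explicit constants, and removes the sub-Gaussian assumption. The bound under local differential privacy is a special case, and a fourth-moment calculation gives the bound in every $\ell_w$ operator norm.
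\end{abstract}

\end{frontmatter}

\section{Introduction}

A covariance matrix often has to be estimated from records that are sensitive and that have many more coordinates than there are records. Sparsity is the usual answer to the large dimension, and differential privacy (DP) \cite{dmns} is the usual standard for protecting the records.

Wang and Xu \cite{wx} combined the two in an algorithm called DP-Thresholding. It adds Gaussian noise to the empirical covariance, erases the small entries, and then erases the negative eigenvalues. Suppose that the data are sub-Gaussian, lie in the Euclidean unit ball, and have a covariance matrix $\Sigma$ with at most $s$ non-zero off-diagonal entries per column. Their main theorem \cite[Theorem 2]{wx} says that the output $\Sigma^+$ satisfies
\begin{equation}\label{eq:wx}
\E\|\Sigma^+-\Sigma\|_2^2=O\Big(\frac{s^2\log p\,\log\frac1\delta}{n\epsilon^2}\Big),
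\end{equation}
as does the matrix $\hat\Sigma$ obtained before the eigenvalue step. The proof takes several pages, most of them spent on the rare events on which an entry is badly estimated.

In this paper, we prove \eqref{eq:wx} without looking at such events. The norm bound on the data, imposed for the sake of privacy, already makes the whole sampling error small: its expected squared Frobenius norm is at most $1/n$ in every dimension. So the threshold only has to remove the privacy noise, and the part of that noise which exceeds half the threshold is also small in Frobenius norm. A scalar inequality, valid for every outcome, joins these two facts.

The complete proof of \eqref{eq:wx} consists of Lemmas \ref{lem:gauss}--\ref{lem:scalar} and the proof of Theorem \ref{thm:main}. The rest of the paper recovers the companion results of \cite{wx}.

\section{Related Work}

Thresholding of covariance matrices goes back to Bickel and Levina \cite{bl} and El Karoui \cite{ek}. Cai and Zhou \cite{cz} obtained the minimax rate in expectation, and the proof in \cite{wx} adapts theirs.\footnote{Statement numbers and comparisons refer to the January 2019 arXiv version of \cite{wx}.} It first shows, in three cases, that each entry is accurate with probability $1-O(p^{-9/2})$. It then bounds the matrix of inaccurate entries using H\"older's inequality, higher moments and further tail estimates. From these papers we keep the idea of writing the error as a sparse matrix plus a remainder, the passage from $\ell_1$ to $\ell_w$, and the observation that the eigenvalue step costs a factor of two.

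The shortest earlier argument we know, and the closest to ours, is the textbook one \cite[Section 6.5]{wain}, which Kumar, Pandey, Sarkar and Tian \cite[Lemma 3]{kpst} use in the private setting. If every entry of a matrix is within $\tau$ of the corresponding entry of $\Sigma$, then thresholding at $\tau$ gives spectral error at most $2(s+1)\tau$. Our Lemma \ref{lem:scalar} is an unconditional form of this observation, and the resulting proof is simpler in three ways. Firstly, the textbook argument needs an exponential tail bound for the entries of the empirical covariance, followed by a union bound; we only add up their variances. Secondly, it gives a statement of high probability, so that reaching \eqref{eq:wx} takes a further estimate of the unbounded loss on the failure event; we have no failure event. Thirdly, it needs a threshold matched to the constants of the tail bound; we have no such constants to match.

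Our two probabilistic lemmas are standard. For $q=2$, Lemma \ref{lem:gauss} bounds the risk of soft thresholding at zero. Balancing that risk against the number of coordinates is the idea behind the oracle inequality of Donoho and Johnstone \cite{dj}. Lemma \ref{lem:var} is the variance formula for a mean of independent vectors. What we contribute is the way they are combined, which we have not seen used for this theorem.

Gaussian perturbation of the empirical covariance was analyzed in \cite{dttz}, and a lower bound for the local model appears in \cite{wxlower}. The recent papers \cite{kpst,zhang} treat sparse sub-Gaussian covariances without the norm bound, with other algorithms and with guarantees of high probability. In that model a polynomial dependence on $p$ is unavoidable \cite{kpst}. We stay in the bounded model of \cite{wx}.

\section{Preliminaries}

\subsection{Differential Privacy}

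Records lie in the unit ball of $\mathbb{R}^p$. Two datasets of $n$ records are neighbors if one is obtained from the other by replacing one record. Throughout, $0<\epsilon,\delta\le1$, $p\ge2$, and logarithms are natural.

\begin{definition}[\cite{dmns,dr}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP(\mathcal A(D)\in F)\le e^\epsilon\,\PP(\mathcal A(D')\in F)+\delta$ whenever $D,D'$ are neighbors and $F$ is a measurable set of outputs.
\end{definition}

For privacy, and only for privacy, we quote the Gaussian mechanism \cite[Theorem A.1]{dr}. If a vector-valued statistic changes by at most $L$ in Euclidean norm between neighbors, then adding independent $\mathcal N(0,2L^2\log(1.25/\delta)/\epsilon^2)$ noise to its coordinates is $(\epsilon,\delta)$-DP. (The statement in \cite{dr} has strict inequalities; the boundary cases follow by taking limits.) Any function of the result is again $(\epsilon,\delta)$-DP.

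\subsection{Private Sparse Covariance Estimation}

Let $x_1,\dots,x_n$ be independent copies of a random vector $x\in\mathbb{R}^p$ with $\E x=0$ and $\|x\|_2\le1$ almost surely. Assume that each column of $\Sigma=\E xx^T$ has at most $s$ non-zero entries off the diagonal. Wang and Xu also assume
\begin{equation}\label{eq:subg}
\PP(|v^Tx|>t)\le e^{-t^2/(2\sigma^2)}\qquad\text{for all } t>0,\ \|v\|_2=1,
\end{equation}
which we do not need. The empirical covariance and its error are
\[
\Sigma^*=\frac1n\sum_{k=1}^nx_kx_k^T,\qquad R=\Sigma^*-\Sigma .
\]

For a matrix $M$, let $\|M\|_w$ be its $\ell_w\to\ell_w$ operator norm, $\|M\|_F$ its Frobenius norm, and $|M|$ the matrix of absolute values of its entries. Inequalities between matrices are entrywise, and $a_+=\max\{a,0\}$. We use three familiar facts:
\begin{equation}\label{eq:facts}
\begin{gathered}
\|M\|_2\le\|M\|_F,\qquad |M|\le B\ \Longrightarrow\ \|M\|_2\le\|B\|_2,\\
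M=M^T\ \Longrightarrow\ \|M\|_w\le\|M\|_1=\max_j\sum_i|M_{ij}|\quad(1\le w\le\infty).
\end{gathered}
\end{equation}
The first is Cauchy--Schwarz, and the second follows from $|Mv|\le B|v|$. The third is an equality for $w=\infty$. For $w<\infty$, sum H\"older's inequality $|(Mv)_i|^w\le\|M\|_1^{w-1}\sum_j|M_{ij}||v_j|^w$ over $i$.

\begin{lemma}\label{lem:gauss}
If $z\sim\mathcal N(0,\nu^2)$, $t\ge0$ and $q>0$, then $\E(|z|-t)_+^q\le e^{-t^2/(2\nu^2)}\,\E|z|^q$.
\end{lemma}

\begin{proof}
The density $\phi$ of $z$ satisfies $\phi(u+t)\le e^{-t^2/(2\nu^2)}\phi(u)$ for $u\ge0$. Multiply by $2u^q$ and integrate over $u\ge0$.
\end{proof}

\begin{lemma}\label{lem:var}
$\E\|R\|_F^2\le1/n$.
\end{lemma}

\begin{proof}
We have $\sum_{i,j}\E R_{ij}^2=\frac1n\sum_{i,j}\operatorname{Var}\big((xx^T)_{ij}\big)\le\frac1n\E\|xx^T\|_F^2=\frac1n\E\|x\|_2^4\le\frac1n$.
\end{proof}

\section{Method}

\subsection{A First Approach}

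Let $N$ be a symmetric matrix, independent of the data, whose entries on and above the diagonal are independent $\mathcal N(0,\nu^2)$ variables, with $\nu>0$. We call it a \emph{noise matrix of level $\nu$}. The Gaussian mechanism releases
\begin{equation}\label{eq:tilde}
\tilde\Sigma=\Sigma^*+N=\Sigma+R+N .
\end{equation}
This is a poor estimator when $p$ is large, since a single column already gives $\E\|\tilde\Sigma-\Sigma\|_2^2\ge p\nu^2$. By Lemma \ref{lem:var}, the dependence on $p$ comes entirely from $N$.

\subsection{Post-processing via Thresholding}

Let $T_\tau(y)=y\cdot I[|y|>\tau]$, applied entrywise to matrices. Algorithm \ref{alg:dp} with $\Delta=1$ is exactly the algorithm of \cite{wx}. There $\gamma$ is a positive constant, depending on $\sigma^2$, that comes from a concentration inequality. Here it may be any non-negative number.

\begin{algorithm}[h]
\caption{DP-Thresholding \cite{wx}}\label{alg:dp}
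\textbf{Input:} records $x_1,\dots,x_n$; privacy parameters $\epsilon,\delta$; constants $\gamma\ge0$ and $\Delta\in\{1,\sqrt2\}$.
\begin{algorithmic}[1]
\STATE Form $\tilde\Sigma$ as in \eqref{eq:tilde}, at level $\nu=\Delta\sqrt{2\log(1.25/\delta)}/(n\epsilon)$.
\STATE Put $\hat\Sigma=T_\tau(\tilde\Sigma)$, where $\tau=\gamma\sqrt{(\log p)/n}+4\nu\sqrt{\log p}$.
\STATE Return the matrix $\Sigma^+$ obtained from $\hat\Sigma$ by setting its negative eigenvalues to zero.
\end{algorithmic}
\end{algorithm}

The constant $\Delta$ only reflects the convention for neighbors. All our error bounds hold for both of its values.

\begin{theorem}\label{thm:priv}
Algorithm \ref{alg:dp} with $\Delta=\sqrt2$ is $(\epsilon,\delta)$-DP. The value $\Delta=1$ suffices if neighbors are instead defined by replacing one record with $0$.
\end{theorem}

\begin{proof}
For $y,y'$ in the unit ball, $\|yy^T-y'y'^T\|_F^2=\|y\|_2^4+\|y'\|_2^4-2(y^Ty')^2$ is at most $2$, and at most $1$ if $y'=0$. Apply the Gaussian mechanism to the upper triangle of $\Sigma^*$ with $L=\Delta/n$. Steps 2 and 3 are post-processing.
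\end{proof}

The error analysis rests on the following deterministic inequality.

\begin{lemma}\label{lem:scalar}
For all real $\theta,e$ and all $\tau>0$,
\[
|T_\tau(\theta+e)-\theta|\le\tfrac32\tau\,I[\theta\ne0]+2\big(|e|-\tfrac\tau2\big)_+ .
\]
\end{lemma}

\begin{proof}
The map $T_\tau$ moves a number by at most $\tau$, so the left side is at most $\tau+|e|\le\frac32\tau+(|e|-\frac\tau2)_+$. This settles $\theta\ne0$. If $\theta=0$, the left side vanishes unless $|e|>\tau$, and then it equals $|e|\le2|e|-\tau$.
\end{proof}

We now prove the main theorem. The right side of \eqref{eq:wx} vanishes at $s=0$ and at $\delta=1$, so bounds of that form are always read with $s\ge1$ and $\delta$ bounded away from $1$. As in \cite{wx}, their constant may depend on $\gamma$. The explicit bounds below need none of these conventions.

\begin{theorem}\label{thm:main}
Let $N$ be a noise matrix of any level $\nu$, let $\tau\ge4\nu\sqrt{\log p}$, and let $\hat\Sigma=T_\tau(\Sigma^*+N)$. Then
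\begin{equation}\label{eq:main}
\big(\E\|\hat\Sigma-\Sigma\|_2^2\big)^{1/2}\le\tfrac32(s+1)\tau+\frac2{\sqrt n}+2\nu,
\end{equation}
and $\|\Sigma^+-\Sigma\|_2\le2\|\hat\Sigma-\Sigma\|_2$. In particular, for every fixed $\gamma\ge0$, the matrices $\hat\Sigma$ and $\Sigma^+$ of Algorithm \ref{alg:dp} both satisfy \eqref{eq:wx}.
\end{theorem}

\begin{proof}
Put $S_{ij}=I[\Sigma_{ij}\ne0]$ and $G_{ij}=(|N_{ij}|-\frac\tau2)_+$. Since $(|R_{ij}+N_{ij}|-\frac\tau2)_+\le|R_{ij}|+G_{ij}$, Lemma \ref{lem:scalar} gives
\begin{equation}\label{eq:entry}
|\hat\Sigma-\Sigma|\le\tfrac32\tau S+2|R|+2G .
\end{equation}
The matrix $S$ is symmetric with column sums at most $s+1$. Hence, by \eqref{eq:facts},
\[
\|\hat\Sigma-\Sigma\|_2\le\tfrac32(s+1)\tau+2\|R\|_F+2\|G\|_F .
\]
Lemma \ref{lem:var} gives $\E\|R\|_F^2\le1/n$, and Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:G}
\E\|G\|_F^2\le p^2e^{-\tau^2/(8\nu^2)}\nu^2\le\nu^2 .
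\end{equation}
Now \eqref{eq:main} is the triangle inequality in $L^2$.

If $\lambda<0$ is an eigenvalue of $\hat\Sigma$ with unit eigenvector $v$, then $|\lambda|\le v^T(\Sigma-\hat\Sigma)v\le\|\hat\Sigma-\Sigma\|_2$, because $v^T\Sigma v\ge0$. So $\|\Sigma^+-\hat\Sigma\|_2\le\|\hat\Sigma-\Sigma\|_2$, which proves the second claim.

Inserting the values of $\nu$ and $\tau$ from Algorithm \ref{alg:dp}, both mean squared errors are
\begin{equation}\label{eq:refined}
O\Big(\frac1n+\frac{\gamma^2(s+1)^2\log p}{n}+\frac{(s+1)^2\log p\,\log(1.25/\delta)}{n^2\epsilon^2}\Big)
\end{equation}
with an absolute constant. As $\epsilon\le1$, this implies \eqref{eq:wx}.
\end{proof}

The entrywise inequality \eqref{eq:entry} also controls the other operator norms.

\begin{corollary}\label{cor:w}
Under the hypotheses of Theorem \ref{thm:main}, for every $1\le w\le\infty$,
\begin{equation}\label{eq:w}
\big(\E\|\hat\Sigma-\Sigma\|_w^2\big)^{1/2}\le2(s+2)\tau+\frac{14}{n\tau}.
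\end{equation}
In particular, for every fixed $\gamma>0$, the matrix $\hat\Sigma$ of Algorithm \ref{alg:dp} satisfies $\E\|\hat\Sigma-\Sigma\|_w^2=O(\frac{s^2\log p\log(1/\delta)}{n\epsilon^2})$.
\end{corollary}

This is Corollary 1 of \cite{wx}, where the expectation is implicit.

\begin{proof}[Proof of Corollary \ref{cor:w}]
Let $B=2|R|+2G$. We claim that
\[
|\hat\Sigma_{ij}-\Sigma_{ij}|\le2\tau S_{ij}+B_{ij}^2/\tau .
\]
If $S_{ij}=1$, this follows from \eqref{eq:entry} and $B_{ij}\le\tau/2+B_{ij}^2/\tau$. If $S_{ij}=0$ and $\hat\Sigma_{ij}\ne0$, then $\tau<|\hat\Sigma_{ij}|\le B_{ij}$, so $|\hat\Sigma_{ij}|\le B_{ij}^2/\tau$. Summing over a column and using \eqref{eq:facts}, we get
\begin{equation}\label{eq:col}
\|\hat\Sigma-\Sigma\|_w\le2(s+1)\tau+\frac8\tau\big(\|R\|_F^2+\|G\|_F^2\big).
\end{equation}

It remains to bound two fourth moments. Let $Z_k=x_kx_k^T-\Sigma$. Lemma \ref{lem:var} with $n=1$ gives $\E\|Z_k\|_F^2\le1$. Also $\|Z_k\|_F^2\le\|x_k\|_2^4+\|\Sigma\|_F^2\le2$, since $x_k^T\Sigma x_k\ge0$ and $\|\Sigma\|_F\le\operatorname{tr}\Sigma\le1$. With the Frobenius inner product,
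\[
n^4\,\E\|R\|_F^4=\sum_{a,b,c,d}\E\big[\langle Z_a,Z_b\rangle\langle Z_c,Z_d\rangle\big].
\]
A term vanishes if some index occurs in it exactly once. Each of the $n$ terms with four equal indices is at most $2$. Each of the $3n(n-1)$ terms with two distinct pairs is at most $1$, by Cauchy--Schwarz and independence. Thus $\E\|R\|_F^4\le3/n^2$.

Next, $\|G\|_F^2=\sum_iG_{ii}^2+2\sum_{i<j}G_{ij}^2$ is a sum of independent terms, and $\E G_{ij}^4\le3\nu^4/p^2$ by Lemma \ref{lem:gauss}. Its variance is therefore at most $(2p^2-p)\cdot3\nu^4/p^2\le6\nu^4$. With \eqref{eq:G}, this gives $\E\|G\|_F^4\le7\nu^4$.

So the last term of \eqref{eq:col} has $L^2$ norm at most $\frac8\tau(\sqrt3/n+\sqrt7\nu^2)$. This is at most $\frac{14}{n\tau}+2\tau$, because $\tau^2\ge16\nu^2\log2>11\nu^2$, and \eqref{eq:w} follows. For the last assertion, use $\frac1{n\tau}\le\frac1{\gamma\sqrt{n\log p}}$.
\end{proof}

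\subsection{Extension to Local Differential Privacy}

In the local model the server is not trusted, and each user randomizes her record before sending it.

\begin{definition}
A randomizer $Q$ is $(\epsilon,\delta)$-locally differentially private (LDP) if $\PP(Q(y)\in F)\le e^\epsilon\,\PP(Q(y')\in F)+\delta$ for all records $y,y'$ and all measurable sets $F$.
\end{definition}

\begin{algorithm}[h]
\caption{LDP-Thresholding \cite{wx}}\label{alg:ldp}
\textbf{Input:} as in Algorithm \ref{alg:dp}.
\begin{algorithmic}[1]
\STATE User $k$ sends $x_kx_k^T+N^{(k)}$, where the $N^{(k)}$ are independent noise matrices of level $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$.
\STATE The server takes $\tilde\Sigma$ to be the average of the messages. It runs Steps 2 and 3 of Algorithm \ref{alg:dp} with $\nu=\Delta\sqrt{2\log(1.25/\delta)}/(\sqrt n\,\epsilon)$.
\end{algorithmic}
\end{algorithm}

Again $\Delta=1$ is the choice in \cite{wx}. With $\Delta=\sqrt2$, the proof of Theorem \ref{thm:priv} for $n=1$ shows that each message is $(\epsilon,\delta)$-LDP.

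\begin{theorem}\label{thm:ldp}
Fix $\gamma\ge0$ and $\Delta\in\{1,\sqrt2\}$. For Algorithm \ref{alg:ldp} and every $1\le w\le\infty$, both $\E\|\Sigma^+-\Sigma\|_2^2$ and $\E\|\hat\Sigma-\Sigma\|_w^2$ are $O(\frac{s^2\log p\log(1/\delta)}{n\epsilon^2})$.
\end{theorem}

\begin{proof}
The average of the $N^{(k)}$ is a noise matrix of level $\nu$, so Theorem \ref{thm:main} and Corollary \ref{cor:w} apply. Here $\tau^2\ge11\nu^2\ge1/n$, so the right sides of \eqref{eq:main} and \eqref{eq:w} are $O((s+1)\tau)$. Finally, $\tau^2=O(\frac{\log p\log(1/\delta)}{n\epsilon^2})$.
\end{proof}

\section{An Example}

The estimators are unchanged, so we refer to \cite{wx} for experiments. We give instead an example showing that the term $(s+1)\tau$ in our bounds has the right order.

Let $s+1\le p$, and let $u$ have $s+1$ coordinates equal to $\sqrt{\tau/2}$ and the others zero. Let $x$ equal $0$, $u$, $-u$ with probabilities $\frac12,\frac14,\frac14$. If $\|u\|_2^2=(s+1)\tau/2\le\min\{1,2\sigma^2\log2\}$, then $x$ satisfies all our assumptions and also \eqref{eq:subg}. Its covariance $uu^T/2$ has the eigenvalue $(s+1)\tau/4$.

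Every entry of $\Sigma^*$ lies in $[0,\tau/2]$. The density inequality in the proof of Lemma \ref{lem:gauss} gives $\PP(|N_{ij}|>\tau/2)\le p^{-2}$, and $N$ has $p(p+1)/2\le3p^2/4$ entries on or above the diagonal. Hence $\hat\Sigma=0$ with probability at least $1/4$, and
\[
\E\|\hat\Sigma-\Sigma\|_w^2\ge(s+1)^2\tau^2/64\qquad(1\le w\le\infty).
\]
In particular, the factor $s$ printed in the $\ell_w$ part of \cite[Theorem 3]{wx} must be read as $s^2$, as in Theorem \ref{thm:ldp}.

\section{Conclusion and Discussion}

We have proved the error bound of DP-Thresholding from one scalar inequality and two second moments. One statement covers both the central and the local model, and it needs no tail assumption beyond the norm bound.

The proof also bears on two questions in \cite{wx}: how to choose the threshold, and whether \eqref{eq:wx} is tight. For the spectral norm one may take $\gamma=0$, so that the threshold depends only on $n,p,\epsilon,\delta$. By \eqref{eq:refined}, the mean squared error in the central model is then
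\[
O\Big(\frac1n+\frac{s^2\log p\,\log\frac1\delta}{n^2\epsilon^2}\Big),
\]
so \eqref{eq:wx} is not the minimax rate there. This does not conflict with the non-private lower bound of order $s^2\log p/n$ in \cite{cz}, whose hard instances have trace of order $p$ rather than at most $1$. The same point marks the limit of our argument. Lemma \ref{lem:var} is free of the dimension because $\E\|x\|_2^4\le1$, and for general sub-Gaussian data one needs other methods, such as those of \cite{kpst,zhang}.

\end{document}
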